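# The Exact Forecast Horizon of Real-Time EV Charging Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real-time charging controller must divide a limited supply among electric vehicles (EVs) with individual deadlines and power ratings. Without forecasts, every controller fails on some instance that is feasible offline. This paper shows that a finite forecast removes this obstruction, and determines its exact length. If each EV stays for at most $R$ slots, an online policy can deliver the offline maximum energy on every instance if and only if its lookahead window reaches an explicit threshold $w^*(R)=R^2/4+O(R)$. The threshold does not depend on the fleet size, the ratings or the demands. With integer ratings and supply at most $m\ge2$, a window of $1+(m-1)(R-1)$ slots also suffices, and the factor $m-1$ is optimal. We further give a receding-horizon algorithm, based on convex programs of polynomial size, whose loss decays exponentially in the window length. Finally, we determine the asymptotically optimal cost gap of policies that never lose feasibility. The results hold for arbitrary input sequences and apply to preemptive multiprocessor deadline scheduling.

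## Nomenclature

### A. Sets

- $\mathcal S$: the fleet.
- $\mathcal U_v=\{a_v,\dots,d_v\}$: slots in which EV $v$ is parked.
- $\mathcal X$: admissible actions in the current slot.

### B. Parameters

- $c(t),\ \pi(t)$: supply and electricity price in slot $t$.
- $E_v,\ P_v$: energy demand and power rating of EV $v$.
- $P_t(J)$: total rating of the EVs of $J\subseteq\mathcal S$ parked in slot $t$.
- $\bar P$: the maximum of $P_t(\mathcal S)$ over $t$.
- $R,\ w$: maximum parking time and window length, in slots.

### C. Variables

- $p_v(t)$: power given to EV $v$ in slot $t$.
- $e_v$: remaining demand of EV $v$, with $e(J)=\sum_{v\in J}e_v$.
- $x$: action in the current slot, with $|x|=\sum_vx_v$.

## I. Introduction

Large EV fleets are commonly controlled in two steps. An aggregate power level is selected, or imposed by the grid, and is then divided among the parked vehicles. A poor division can leave a driver short even when the aggregate profile was adequate. Forecasts are expected to help, so it is important to know how far ahead a controller must see to avoid such failures altogether.

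Existing guarantees are either *prediction-free* or *prediction-based*. In the first class, earliest-deadline-first is optimal when the ratings never bind, and least-laxity-first is optimal when all loads share one service interval [1]. No online rule is optimal in general. This was shown for multiprocessor scheduling in [2], [3], for sporadic task systems in [4], and for deferrable electric loads in [5]. Later work therefore gives the controller extra resources [6], [7], or measures the flexibility lost to causality [8], [9].

In the second class, averaging several fixed-horizon plans gives gaps of order $1/w$ [10]. Predictive control achieves exponentially small gaps under strong convexity and controllability [11], but these assumptions do not cover the degenerate linear programs that describe deadlines. Huang, Chen, Chen and Wierman [12] recently brought forecasts into Lyapunov optimization for EV charging. They group EVs by parking time, schedule the total power of each group, and divide it by a first-in-first-out (FIFO) rule. Their cost bound concerns a time-average relaxation with i.i.d. inputs. Individual deadlines are addressed through a delay bound that grows with $w$.

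These results leave open whether any finite window can restore individual feasibility on all inputs. In operations management, a window beyond which the data cannot affect the current decision is called a forecast horizon [13]. It is not clear that one should exist here, since a deficit can pass from vehicle to vehicle indefinitely. Indeed, none exists when two feeders share a transformer (Section IV-D).

This paper settles the question for a single shared supply. There are two main contributions.

1) We find the *exact forecast horizon*. For every $R$, Theorem 1 gives the smallest window with which an online policy delivers as much energy as a clairvoyant one, with no extra resources. Proposition 1 gives the sharp leading term for stations of bounded size. To our knowledge, no finite bound was previously known, even for identical processors.

2) We give *algorithms with matching lower bounds*. A receding-horizon rule loses an exponentially small amount of energy per slot. After rounding, it loses nothing on integer data once $w$ is of order $R\log(\bar PR)$ (Propositions 2 and 4). Price optimization can be added without affecting feasibility, with an asymptotically optimal cost gap (Proposition 3).

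The proofs use the flow formulation of Horn [14] and the standard uncrossing of minimum cuts. The idea that two minimizers can keep crossing only if their oscillation grows has a precedent in Aubry–Mather theory [15]. The averaging in Section III-D comes from [10], and a related average is used in [12].

Section II sets up the model, and Section III presents the algorithms and guarantees. Section IV examines explicit instances, and Section V concludes.

## II. EV Charging Scheduling Model

### A. Offline Problem and Online Policies

The slot length and the charging efficiency are normalized to one. An instance consists of a supply sequence $c(t)\ge0$ and a finite fleet with $P_v>0$, $E_v\ge0$ and $|\mathcal U_v|\le R$. The supply may be a station limit, or an aggregate profile that has to be divided. The offline problem is

$$
\begin{aligned}
\textbf{P1:}\quad\max_p\ &\sum_{v,t}p_v(t)\\
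\text{s.t. }\ &0\le p_v(t)\le P_v\ \ (t\in\mathcal U_v),\qquad p_v(t)=0\ \ (t\notin\mathcal U_v),\\
&\sum_vp_v(t)\le c(t),\qquad \sum_tp_v(t)\le E_v .
\end{aligned}
$$

A *schedule* is a point satisfying these constraints, and its *shortfall* is the total unmet demand. An instance is *feasible* if some schedule completes every EV. With $P_v=1$ and $c(t)=m$, this is preemptive deadline scheduling on $m$ identical processors.

In slot $t$, a policy with window $w$ knows the supply and prices through slot $t+w-1$. It also knows the parameters of every EV that arrives by that slot, and we call these EVs *visible*. As in [12], the case $w=1$ is prediction-free and the data inside the window are accurate. Nothing is assumed about later data.

A policy is *lossless* if it attains the value of **P1** on every instance. Such a policy meets all deadlines whenever this is possible.

### B. Cut Reformulation

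Renumber the current slot as 1, discard the departed EVs, and let $e$ be the vector of remaining demands. Put $\bar x_v=\min\{P_v,e_v\}$ for parked EVs and $\bar x_v=0$ for the others. The admissible actions are

$$\mathcal X=\{x:\ 0\le x\le\bar x,\ |x|\le c(1)\}.$$

By the max-flow min-cut theorem [16], the least shortfall when demands $e$ are served from slot 2 onward is

$$
U(e)=\max_{J\subseteq\mathcal S}D(J;e),\qquad D(J;e)=e(J)-\sum_{t\ge2}\min\{c(t),P_t(J)\}.\tag{1}
$$

The function $D(\cdot\,;e)$ is supermodular, so its maximizers are closed under union and intersection. We call the smallest maximizer the *critical set*.

An action is *safe* if it minimizes $U(e-x)$ over $\mathcal X$. A safe action keeps the offline optimum attainable, so a policy that always acts safely is lossless. The difficulty is that $U$ depends on data outside the window.

## III. Lossless Scheduling with a Finite Forecast

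### A. Representing the Unseen Future

For $S\subseteq\{w+1,\dots,w+R-1\}$, define *test scenario* $S$ as follows. It contains only the visible EVs. Its supply is $c(t)$ for $t\le w$, zero on $S$, and unlimited in all other slots. Let $U_S$ and $D_S$ denote the functions (1) for this scenario.

Whatever the true future is, there are constants $\gamma_S$, independent of $x\in\mathcal X$, such that

$$U(e-x)=\max_S\{U_S(e-x)+\gamma_S\}.\tag{2}$$

To see this, write $-\min\{c(t),P_t(J)\}=\max\{-c(t),-P_t(J)\}$ for $w<t<w+R$. Let $S$ collect the slots in which the first term is chosen. For fixed $S$, the maximization over $J$ separates into visible and unseen EVs. The visible part is $U_S(e-x)$, and the rest does not involve $x$.

Hence an action that minimizes all the $U_S$ simultaneously is safe for every future. If such an action exists, then every solution of

$$\textbf{P2:}\quad\min_{x\in\mathcal X}\ \sum_SU_S(e-x)$$

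is one. **P2** is a two-stage linear program with $2^{R-1}$ scenarios.

> **Algorithm 1: Scenario-Based Charging.** In each slot:
> 1. Read the window and solve **P2**.
> 2. Apply the solution $x$ and update the remaining demands.

### B. The Exact Forecast Horizon

Define

$$
w^*(R)=\begin{cases}1+\lfloor R/4\rfloor(R-3),&R\equiv0,1\pmod4,\\[2pt]1+\lfloor R/4\rfloor(R-1),&R\equiv2,3\pmod4.\end{cases}\tag{3}
$$

**Theorem 1 (Exact Forecast Horizon).** *A lossless policy exists if and only if $w\ge w^*(R)$. More precisely:*

*(a) If $w\ge w^*(R)$, Algorithm 1 is lossless. For integer data, its actions can be chosen integral.*

*(b) If $w<w^*(R)$, there are two feasible instances, with integer data and the same fleet, such that every deterministic or randomized policy has expected shortfall at least $1/2$ on one of them.*

Part (a) holds because different futures cannot disagree about which parked EVs are more urgent.

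**Lemma 1 (Nested Critical Sets).** *Let $w\ge w^*(R)$. For any remaining demands, the critical sets of any two test scenarios, restricted to the EVs parked in slot 1, are nested.*

Appendix A proves the lemma. Two critical sets that are not nested produce an integer walk that must reach a new maximum and a new minimum every $R-1$ steps. Its range soon becomes too wide to cross in time, and (3) is the resulting limit. Appendix B converts any such walk into a pair of instances, which proves part (b). Part (a) follows from the lemma by a greedy argument.

*Proof of Theorem 1(a).* By (1), every $x\in\mathcal X$ satisfies

$$U_S(e-x)\ge\max\{U_S(e)-|x|,\ U_S(e-\bar x)\}.\tag{4}$$

The actions that attain equality for all $S$ form a compact set containing $0$. Take such an action $x$ with $|x|$ maximal. If $|x|=c(1)$ or $x=\bar x$, then (4) shows that $x$ minimizes every $U_S$, and the claim follows from (2).

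Otherwise $|x|<c(1)$ and $N=\{v:x_v<\bar x_v\}$ is nonempty. Let $A_S$ be the critical set of scenario $S$ at demands $e-x$. By Lemma 1, the sets $A_S\cap N$ form a chain. Choose $v$ in the smallest nonempty one, or any $v\in N$ if all are empty. Increase $x_v$ by a small $\epsilon>0$.

If $A_S\cap N\ne\emptyset$, every maximizer of $D_S$ contains $v$. Then $U_S$ falls by $\epsilon$, and equality in (4) persists. If $A_S\cap N=\emptyset$, then

$$U_S(e-\bar x)\ge D_S(A_S;e-\bar x)=U_S(e-x),$$

and equality persists by monotonicity. This contradicts the maximality of $|x|$.

For integer data, the same step is valid with $\epsilon=1$ at every integer $x$. Repeating it from $x=0$ gives an integral common minimizer. ∎

The instances in part (b) use large supplies. A small station needs a shorter forecast.

**Proposition 1 (Stations of Bounded Size).** *Let $m\ge2$ be an integer, and consider instances with integer ratings and $c(t)\le m$.*

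*(a) Algorithm 1 is lossless on these instances if $w\ge1+(m-1)(R-1)$.*

*(b) There is a constant $\Lambda_m$, independent of $R$, such that no policy completes all feasible instances of this class if $w\le(m-1)(R-\Lambda_m)$.*

Appendix C contains the proof. As the slots become short, the necessary and sufficient forecast tends to $m-1$ maximum parking times. In particular, the classical impossibility on two processors disappears with a lookahead of one maximum relative deadline.

### C. An Efficient Online Algorithm

The size of **P2** is exponential in $R$. The next algorithm uses no scenarios. Among all schedules for the visible EVs in slots $1,\dots,w$, with demands $e$, it first favors early service and early deadlines:

$$\textbf{P3:}\quad\max_p\ \Phi(p)=\sum_v\sum_{t\le w}(2w+R-t-d_v)\,p_v(t).$$

It then equalizes the utilizations $p_v(t)/P_v$ as far as possible, beginning with the *last* slot of the window.

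> **Algorithm 2: Backward Equalization.** In each slot:
> 1. Start with the set of optimal solutions of **P3**.
> 2. For $t=w,w-1,\dots,2$, retain the solutions that minimize $\sum_vp_v(t)^2/P_v$.
> 3. Choose a remaining plan $p$, apply $x=p(1)$, and update the demands.

Each decision takes one linear program and $w-1$ convex quadratic programs. The minimizing vector $p(t)$ in step 2 is unique, so it is simply fixed in the following programs.

For integer data, the *rounded version* commits one unit to an EV with the largest $x_v$. It reduces $c(1)$, $e_v$ and that EV's power limit in slot 1 by one, and plans again. It moves to the next slot when $x=0$.

**Proposition 2 (Exponentially Small Loss).** *Let $w>R$ and $K=\lfloor(w-1)/R\rfloor-1$. For every future, each action $x$ of Algorithm 2 satisfies*

$$U(e-x)-\min_{x'\in\mathcal X}U(e-x')\le\varepsilon:=\bar PR\,4^{-K/3}.\tag{5}$$

*On an instance of $T$ slots, the delivered energy is therefore within $T\varepsilon$ of the offline maximum. For integer data, the rounded version is lossless whenever*

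$$w\ge R\left(3+\tfrac32\log_2(\bar P^2R)\right).\tag{6}$$

Appendix D gives the proof. Section IV-C shows that the exponential form of (5) and the logarithm in (6) cannot be improved in general.

### D. Generalization to Time-Varying Prices

Let prices lie in $[\pi_{\min},\pi_{\max}]$, and write $\Delta\pi=\pi_{\max}-\pi_{\min}$. The cost of a schedule is $\sum_{v,t}\pi(t)p_v(t)$.

Take any of the lossless policies above, with window $w_0\le w$. Run it in simulation and call its schedule $p^\circ$. Put $L=w-w_0+1$. In slot $t$, the schedule $p^\circ$ can be computed through slot $t+L-1$.

There are $L$ ways to divide time into consecutive blocks of length $L$, allowing a shorter first block. For each division, build a schedule as follows. An EV whose stay meets more than one block is *straddling*, and it follows $p^\circ$. At the start of each block, the EVs contained in it are scheduled at least cost within the remaining supply, each receiving the same energy as under $p^\circ$. The *averaged policy* applies the mean of these $L$ schedules.

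**Proposition 3 (Cost Gap under Guaranteed Feasibility).** *The averaged policy is lossless. On every feasible instance, its cost $f^{\mathrm{ONL}}$ and the least cost $f^{\mathrm{OFL}}$ of completing all EVs satisfy*

$$f^{\mathrm{ONL}}-f^{\mathrm{OFL}}\le\Delta\pi\,\frac{R-1}{w-w_0+1}\sum_vE_v.\tag{7}$$

*Conversely, let $R\ge2$. Every policy that completes all feasible instances has a gap of at least $\Delta\pi\sum_vE_v/\lceil w/(R-1)\rceil$ on some feasible instance with positive demand.*

The proof is in Appendix E. For fixed $R\ge2$ and $w\to\infty$, the best worst-case gap per unit of energy is thus $(1+o(1))\Delta\pi(R-1)/w$. Feasibility has a finite forecast horizon, whereas cost does not.

## IV. Case Studies

The cases below are worked out exactly and involve no simulation.

### A. Size of the Forecast Horizon

**Table I.** Exact forecast horizon, in slots.

| $R$ | 1–3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 132 |
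|---|---|---|---|---|---|---|---|---|---|---|---|
| $w^*(R)$ | 1 | 2 | 3 | 6 | 7 | 11 | 13 | 19 | 21 | 28 | 4258 |

The longest stay in the study of [12] is 11 hours. If all data are hourly, a 21-hour forecast is then as good as clairvoyance for delivered energy, for any fleet. With five-minute data, $R=132$ and the worst case requires about two weeks. At that resolution, a guarantee based on a one-hour forecast must rely on spare capacity or on assumptions about the inputs.

### B. A Conflict among Four EVs

The fleet in Table II shows that $w=5$ is insufficient for $R=6$.

**Table II.** An extremal fleet for $R=6$.

| EV | Parked slots | Rating | Demand |
|---|---|---|---|
| 1 | 1–4 | 1 | 1 |
| 2 | 1–6 | 1 | 2 |
| 3 | 4–9 | 2 | 6 |
| 4 | 5–6 | 3 | 3 |

The supply begins with $(1,0,0,2,3)$ and continues with either $(6,0,0,0)$ or $(0,2,2,2)$. Both instances are feasible. In the first, EV 3 needs all of slot 4, so EV 1 must receive slot 1. In the second, EV 4 needs all of slot 5, so EV 2 must receive slot 1.

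### C. A Single Parking-Time Group

Grouping by parking time does not change the order of the forecast horizon.

**Proposition 4 (Equal Parking Times).** *Let $R=3b$ with $b\ge2$ an integer. Require every EV to stay exactly $R$ slots, with at most three parked at once. The conclusion of Theorem 1(b) still holds if $w\le b(b-1)$. If all ratings and supplies must also be at most $b$, it holds for $w\le b\lfloor\log_2b\rfloor$.*

Appendix F gives the instances. Thus no rule, FIFO included, can divide every adequate profile within one group using a window of $o(R^2)$ slots.

The second family has $\bar P\le R$, so it matches (6) up to a constant factor. For $b=2^k$ and $w=kb$, the loss it forces in a single slot is at least $1/2\ge\frac1{18}\bar PR\,64^{-w/R}$. This has the same form as (5).

### D. Two Feeders

The single shared supply is essential. Consider two feeders with their own supplies, each carrying a copy of the chain of EVs in Appendix E. Add a common transformer limit of one unit in slot 1 and two units afterward. Let exactly one feeder lose its last unit of supply.

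Both possibilities are feasible, but slot 1 must go entirely to the affected feeder. Since the chains can be arbitrarily long, no finite window is sufficient, even for $R=2$.

## V. Conclusion

For EVs that share one supply, a finite forecast allows an online policy to deliver the offline maximum energy on every input. The shortest such forecast is given exactly by (3). Shorter windows suffice for small stations and for integer data of moderate size. Prices can be optimized at the best asymptotic rate without endangering any deadline.

Two questions remain open. The first is whether a polynomial-time policy can be lossless at the exact threshold. The second is how the guarantees change when the data inside the window contain errors.

## References

[1] A. Nayyar, M. Negrete-Pincetic, K. Poolla, and P. Varaiya, "Rate-constrained energy services: Allocation policies and market decisions," arXiv:1409.7034, 2014.

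[2] M. L. Dertouzos and A. K. Mok, "Multiprocessor on-line scheduling of hard-real-time tasks," *IEEE Trans. Softw. Eng.*, vol. 15, no. 12, 1989.

[3] K. S. Hong and J. Y.-T. Leung, "On-line scheduling of real-time tasks," *IEEE Trans. Comput.*, vol. 41, no. 10, 1992.

[4] N. Fisher, J. Goossens, and S. Baruah, "Optimal online multiprocessor scheduling of sporadic real-time tasks is impossible," *Real-Time Syst.*, vol. 45, pp. 26–71, 2010.

[5] A. Subramanian, M. J. Garcia, D. S. Callaway, K. Poolla, and P. Varaiya, "Real-time scheduling of distributed resources," *IEEE Trans. Smart Grid*, vol. 4, no. 4, 2013.

[6] C. A. Phillips, C. Stein, E. Torng, and J. Wein, "Optimal time-critical scheduling via resource augmentation," *Algorithmica*, vol. 32, 2002.

[7] N. Chen, C. Kurniawan, Y. Nakahira, L. Chen, and S. H. Low, "Smoothed least-laxity-first algorithm for EV charging," arXiv:2102.08610, 2021.

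[8] D. Madjidian, M. Roozbehani, and M. A. Dahleh, "Emulating batteries with deferrable energy demand: Fundamental trade-offs and scheduling policies," arXiv:1611.03765, 2016.

[9] S. Li, A. Shetty, K. Poolla, and P. Varaiya, "Optimal resource procurement and the price of causality," arXiv:1906.02907, 2019.

[10] M. Lin, Z. Liu, A. Wierman, and L. L. H. Andrew, "Online algorithms for geographical load balancing," in *Proc. Int. Green Computing Conf.*, 2012.

[11] Y. Lin, Y. Hu, G. Shi, H. Sun, G. Qu, and A. Wierman, "Perturbation-based regret analysis of predictive control in linear time varying systems," in *Proc. NeurIPS*, 2021.

[12] S. Huang, Y. Chen, R. Chen, and A. Wierman, "Forecast-enhanced Lyapunov optimization for real-time EV charging scheduling," arXiv:2604.16873, 2026.

[13] S. Chand, V. N. Hsu, and S. Sethi, "Forecast, solution, and rolling horizons in operations management problems: A classified bibliography," *Manuf. Serv. Oper. Manag.*, vol. 4, no. 1, 2002.

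[14] W. A. Horn, "Some simple scheduling algorithms," *Naval Res. Logist. Quart.*, vol. 21, 1974.

[15] B. Mramor and B. Rink, "A dichotomy theorem for minimizers of monotone recurrence relations," *Ergodic Theory Dynam. Systems*, vol. 35, 2015.

[16] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.

## Appendix A: Proof of Lemma 1

A *walk* is an integer sequence $h(1),h(2),\dots$ with steps in $\{-1,0,1\}$. A time $\tau$ is *good* if $h$ takes a value above $h(\tau)$ and a value below $h(\tau)$ within the next $R-1$ steps.

**Lemma 2.** *A walk whose first $w$ times are good exists if and only if $w<w^*(R)$.*

*Proof.* Shift the walk so that it starts at time 0 and height 0. Put $n=R-1$ and $q=\lfloor R/4\rfloor$.

*Necessity.* We may make the walk eventually constant, so there is a first time $f\ge w\ge1$ that is not good. By symmetry, assume that no value above $h(f)$ occurs in the next $n$ steps. Let $k$ and $-l$ be the maximum and minimum of $h$ on $[0,f]$. Let $T_j$ be the first time at height $j$.

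If $T_k<f$, then $T_k$ is good, so $f<T_{k+1}\le T_k+n$. This contradicts the assumption on $f$. Hence $T_k=f$, $k\ge1$ and $T_{-l}<f$. Since all times before $f$ are good,

$$f\le kn,\qquad T_{-l-1}\le T_{-l}+n\le(l+1)n.$$

Since steps have size at most one,

$$f\ge T_{-l}+k+l,\qquad T_{-l-1}\ge f+k+l+1.$$

These inequalities give $2(k+l)+1\le n$, and therefore

$$k+(l+1)\le\lfloor R/2\rfloor,\qquad f\le\min\{kn,\ (l+1)(n-1)-k\}.$$

**Case 1:** $R\equiv2,3\pmod4$. Here $k+(l+1)\le2q+1$, so $\min\{k,l+1\}\le q$ and $f\le qn$.

**Case 2:** $R\equiv0,1\pmod4$. Here $k+(l+1)\le2q$, which forces $q\ge1$ and $n\ge2q$. If $k\ge q$, then $l+1\le q$ and $f\le q(n-2)$. If $k<q$, then $f\le(q-1)n\le q(n-2)$.

In both cases $w\le f\le w^*(R)-1$.

*Sufficiency.* We may assume $q\ge1$. Let the walk be flat except for the following runs, for $i=1,\dots,q$:

- $2i-1$ consecutive up-steps, ending at time $in-2q$ and height $i$;
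- $2i$ consecutive down-steps, ending at time $in$ and height $-i$.

If $R\ge4q+2$, add the up-run with $i=q+1$. The runs do not overlap, because $2i\le2q$ for each down-run and $2q+2i-1\le n$ for each up-run.

Each run ends at a strict record. Runs in the same direction end $n$ steps apart, the first by time $n$. Thus every time before both the end of the last up-run and the end of the last down-run is good. There are $qn$ such times with the additional run, and $q(n-2)$ without it. In both cases the number is $w^*(R)-1$. ∎

*Proof of Lemma 1.* Let $A$ and $B$ be the critical sets of two test scenarios with supplies $c$ and $c'$. Put $X=A\setminus B$ and $Y=B\setminus A$. Suppose that both contain an EV parked in slot 1.

Write $\phi_t(y)=\min\{c(t),y\}$ and $\phi'_t(y)=\min\{c'(t),y\}$. For nonempty $Z\subseteq X$, define

$$\Delta_t(Z)=\big[\phi'_t(P_t(B\cup Z))-\phi'_t(P_t(B))\big]-\big[\phi_t(P_t(A))-\phi_t(P_t(A\setminus Z))\big].$$

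Removing $Z$ from $A$ strictly lowers $D$ in the first scenario, because $A$ is the smallest maximizer. Adding $Z$ to $B$ does not raise $D$ in the second. The demands cancel when these two inequalities are added, so

$$\sum_{t\ge2}\Delta_t(Z)>0.\tag{A.1}$$

For $t\le w$, the functions $\phi_t$ and $\phi'_t$ coincide and are concave. For such $t$,

$$\Delta_t(Z)>0\ \Longrightarrow\ P_t(Y)<P_t(X\setminus Z)\ \text{ and }\ P_t(Y)<c(t).\tag{A.2}$$

Define a walk by $h(1)=0$ and

$$h(t)-h(t-1)=\mathbf 1\{P_t(B)\le c'(t)\}-\mathbf 1\{P_t(A)\le c(t)\}.$$

The first bracket in $\Delta_t(Z)$ is at most $P_t(Z)$ times the first indicator. The second bracket is at least $P_t(Z)$ times the second indicator. Hence $\Delta_t(Z)\le P_t(Z)\,(h(t)-h(t-1))$ for all $t\ge2$.

Fix $1\le\tau\le w$, and let $Z$ be the nonempty set of EVs of $X$ that arrive by slot $\tau$. For $t\le\tau$ we have $P_t(X\setminus Z)=0$, so $\Delta_t(Z)\le0$ by (A.2). Then (A.1) gives

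$$0<\sum_{t>\tau}P_t(Z)\big(h(t)-h(t-1)\big)=\sum_{v\in Z,\ d_v>\tau}P_v\big(h(d_v)-h(\tau)\big).$$

Since $d_v\le\tau+R-1$, the walk exceeds $h(\tau)$ within $R-1$ steps. Exchanging the scenarios replaces $h$ by $-h$, so the walk also falls below $h(\tau)$ within $R-1$ steps. The first $w$ times are therefore good, which contradicts Lemma 2. ∎

## Appendix B: Proof of Theorem 1(b)

Color each EV red or blue. Fix a decision slot $t_0$, and label each later slot red, blue or idle.

**Lemma 3.** *Suppose that charging profiles $p^{\mathrm r}$ and $p^{\mathrm b}$ each complete all EVs within their stays and ratings, and satisfy the following conditions.*

1. *Both vanish before $t_0$. In slot $t_0$, each delivers one unit in total, to an EV of its own color.*
2. *The profile $p^{\mathrm r}$ serves blue EVs only in blue slots, and charges every parked red EV at its full rating in blue slots. The same holds with the colors exchanged.*
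3. *Their total powers agree in every slot through $t_0+w-1$.*

*Take the total power of either profile as the supply. Then every policy with window $w$ has expected shortfall at least $1/2$ on one of these two feasible instances.*

*Proof.* In the red instance, $p^{\mathrm r}$ gives the red EVs as much as any schedule can in every slot. They receive their full ratings in blue slots and the entire supply elsewhere. These amounts add up to exactly their demand.

The shortfall of a policy is therefore at least one minus the power it gives to red EVs in slot $t_0$. The symmetric statement holds in the blue instance. The policy cannot distinguish the instances in slot $t_0$, so its two expected shortfalls sum to at least one. ∎

*Proof of Theorem 1(b).* Take a walk $h$ from Lemma 2 and let $t_0=1$. A slot $t\ge2$ is red, blue or idle according as $h(t)-h(t-1)$ is $1$, $-1$ or $0$.

One red and one blue EV of rating 1 arrive in slot 1. In each red or blue slot $t\le w$, one EV of that color arrives. Its rating equals the total rating of the earlier arrivals parked in slot $t$.

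A red EV stays through the first slot $d_v>a_v$ with $h(d_v)=h(a_v)+1$. A blue EV stays through the first with $h(d_v)=h(a_v)-1$. Since $a_v$ is good, each stay has at most $R$ slots. All ratings are positive, because the red EV that arrived when the running maximum was first reached stays until that maximum is exceeded.

If $(a_v,d_v]$ contains $k$ slots of the color opposite to $v$, it contains $k+1$ slots of the color of $v$. Set $E_v=(k+1)P_v$. The profile of the same color as $v$ charges it at full rating in slot $a_v$ and in the $k$ opposite slots. The other profile does so in the $k+1$ slots of its color after $a_v$.

Conditions 1 and 2 hold by construction. In a red slot $t\le w$, the profile $p^{\mathrm r}$ charges only the new EV, while $p^{\mathrm b}$ charges all earlier parked EVs at full rating. The totals agree by the choice of the new rating. Blue slots are symmetric, and both totals vanish in idle slots. Lemma 3 now applies. ∎

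The bound also holds for identical processors. Replace the supply by a constant $m$ that bounds both supply sequences, and add $m-c(t)$ unit jobs available only in slot $t$, through the last departure. Then split each EV into $P_v$ equal jobs of rating one.

## Appendix C: Proof of Proposition 1

### A. Upper Bound

The case $R=1$ is covered by Theorem 1. For $R\ge2$, it suffices to prove the conclusion of Lemma 1, since the proof of Theorem 1(a) uses the window length only through that lemma. Keep the notation of Appendix A, and suppose again that $X$ and $Y$ both contain an EV parked in slot 1. Let $u\in X$ be one of them.

For $d_u\le\tau\le w$, apply (A.1) to $Z=\{v\in X:d_v\le\tau\}$. As $\Delta_s(Z)=0$ for $s>\tau$, some $s\in[2,\tau]$ has $\Delta_s(Z)>0$. The EVs of $X\setminus Z$ parked in slot $s$ remain through slot $\tau+1$. By (A.2) and integrality,

$$s\ge\tau+2-R,\qquad P_s(Y)\le m-1,\qquad P_t(X)\ge P_s(Y)+1\quad(s\le t\le\tau+1).\tag{C.1}$$

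The symmetric statement holds for $Y$. We claim that

$$\min\{P_t(X),P_t(Y)\}\ge\left\lceil\frac{t-1}{R-1}\right\rceil,\qquad2\le t\le w.\tag{C.2}$$

Use induction on $t$, and consider $X$. If $t\le d_u$, the right side is 1 and $u$ is parked. Otherwise, apply (C.1) with $\tau=t-1$ and use the induction hypothesis at $s\ge t-(R-1)$. The argument for $Y$ is the same.

Since $w\ge R$, we may apply (C.1) and its symmetric version with $\tau=w$. Call the resulting slots $s$ and $s'$, and assume by symmetry that $s\le s'$. Then

$$P_s(Y)+1\le P_{s'}(X)\le m-1.$$

However, $s\ge2+(m-2)(R-1)$, so (C.2) gives $P_s(Y)\ge m-1$. This is a contradiction. ∎

### B. Lower Bound

We first describe a relay that produces profiles for Lemma 3. The *lead* of an EV is the energy it has received under the profile of its own color, minus that under the other profile. The relay maintains one *carrier* of each color, both with the same lead $g$. Initially these are two EVs of rating 1, served in slot $t_0$, so $g=1$.

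A *red handover* occupies $\ell$ consecutive red slots. Let $P$ be the rating of the blue carrier. In these slots:

- $p^{\mathrm b}$ charges the blue carrier at rate $P$ and the red carrier at rate $g/\ell$;
- $p^{\mathrm r}$ charges a new red EV at rate $P+g/\ell$.

The totals agree. The old red carrier now has lead zero and is retired. The new EV replaces it, and both leads become $g+P\ell$. Blue handovers are symmetric, and nothing is charged in idle slots.

The last handover omits the new EV, and it is the first place where the totals differ. After the carrier it retires has left, the remaining carrier is *settled*. That is, in slots of its own color, the opposite profile charges it until its lead is zero.

Every EV now has the same total under both profiles, and we take this as its demand. Conditions 1 and 2 of Lemma 3 hold provided that the rates respect the ratings, and that each EV is parked in slots of the opposite color only while it is a carrier.

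For part (b), use phases $k=1,\dots,m-1$ of alternating colors. Each phase consists of two handovers of its color, separated by a gap of idle slots. There are no other gaps. Every handover has $\ell=g$, and the EVs created in phase $k$ have rating $k+1$. The opposite carrier in phase $k$ then has rating $k$, so the total power is at most $k+1\le m$. Settle the last carrier at rate 1.

Let each EV stay from its first to its last use. No stay contains two gaps. The number $\Lambda_m$ of non-idle slots, including $t_0$, depends only on $m$. With gaps of length $R-\Lambda_m$, every stay therefore has at most $R$ slots. The totals agree through all $m-1$ gaps, so Lemma 3 applies for $w\le(m-1)(R-\Lambda_m)$. ∎

## Appendix D: Proof of Proposition 2

Fix the true future. Let $p$ be the plan of Algorithm 2, and let $x=p(1)$. The argument allows power limits below $P_v$ in slot 1, as the rounded version requires.

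The weights in $\Phi$ are positive and decrease with $t$. Hence $|x|=\min\{c(1),|\bar x|\}$, since otherwise energy could be added in slot 1 or moved there. Note also that $\Phi$ depends only on the slot totals and the EV totals.

**Step 1: A comparison schedule.** By monotonicity of $U$, there is a safe action $x^*$ with $|x^*|=|x|$. Choose one that minimizes $g=\sum_v(x_v-x_v^*)^+$. By (1), the left side of (5) is at most $g$. We assume $g>0$ and prove $g\le\varepsilon$.

Suppose $x_u<x_u^*$ and $x_v>x_v^*$. Moving a small amount of $x^*$ from $u$ to $v$ lowers $g$, so it must raise $U$. Thus some maximizer $J_{uv}$ of $D(\cdot\,;e-x^*)$ contains $u$ but not $v$. The set $A=\bigcup_u\bigcap_vJ_{uv}$ is then a maximizer containing every such $u$ and no such $v$.

Let $p^*$ be an optimal schedule with $p^*(1)=x^*$. Call slot $t$ *scarce* if $t=1$ or $P_t(A)>c(t)$. The shortfall of $p^*$ equals $D(A;e-x^*)$, which forces three properties:

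- $p^*$ completes all EVs outside $A$;
- in a scarce slot $t\ge2$, it gives the whole supply to $A$;
- in a slot that is not scarce, it charges all parked EVs of $A$ at full rating.

**Step 2: The difference flow.** For $2\le t\le w+1$, form a directed graph on the visible EVs and the slots $s<t$. It has an arc $s\to v$ if $p_v(s)$ is below its limit, and an arc $v\to s$ if $p_v(s)>0$. Pushing flow along a path raises or lowers the corresponding entries of $p$, and changes totals only at the two ends.

Put flow $(p_v^*(s)-p_v(s))^+$ on $s\to v$ and flow $(p_v(s)-p_v^*(s))^+$ on $v\to s$. The net inflow at EV $v$ is

$$\delta_v(t)=\sum_{s<t}\big(p_v^*(s)-p_v(s)\big).$$

The net inflow at a slot is its total under $p$ minus its total under $p^*$.

Let $\hat A$ consist of $A$ and the scarce slots. By Step 1, no flow leaves $\hat A$. Let $X_t$ be the set of nodes reachable from slot 1, and let $Y_t$ be the set of nodes that can reach slot 1. Both sets grow with $t$. No flow leaves $X_t$, and none enters $Y_t$.

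Let $G(t)$ be the total flow from $Y_t\setminus\hat A$ to $X_t\cap\hat A$. It is nondecreasing in $t$, and $G(2)\ge g$. No flow leaves $X_t\cap\hat A$, and scarce slots have nonpositive net inflow. Hence

$$\sum_{v\in X_t\cap A}\delta_v(t)\ge G(t)>0.\tag{D.1}$$

**Step 3: The difference is carried by parked EVs.** Define the sets of EVs

$$I_t=\{v\in X_t\cap A:d_v\ge t\},\qquad J_t=\{v\in Y_t\setminus A:d_v\ge t\}.$$

Their members arrived before slot $t$ and are parked in it. We show that

$$\sum_{i\in I_t}\delta_i(t)\ge G(t),\qquad-\sum_{j\in J_t}\delta_j(t)\ge G(t).\tag{D.2}$$

First, $p$ uses the whole supply in each slot of $Y_t$. Otherwise that slot has spare supply and a path to every EV of $X_t$. Each such EV must then be completed by $p$ before slot $t$, or else we could raise $\Phi$ by adding service or by moving service earlier. This gives $\delta_v(t)\le0$ on $X_t$, contrary to (D.1).

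The slots of $Y_t$ thus have nonnegative net inflow, and no flow enters $Y_t\setminus\hat A$. It follows that the EVs of $Y_t\setminus A$ have total net outflow at least $G(t)$. Those that have departed satisfy $\delta_v(t)\ge0$, because $p^*$ completes them. This proves the second inequality in (D.2), and shows that $J_t\ne\emptyset$.

Next, $p$ completes every EV $v\in X_t$ with $d_v<t$. Otherwise, pushing flow from some $j\in J_t$ to $v$ would raise $\Phi$ at rate $d_j-d_v>0$. These departed EVs therefore have $\delta_v(t)\le0$, and (D.1) gives the first inequality in (D.2).

**Step 4: Growth of the flow.** Write $\theta_v(t)=p_v(t)/P_v$. For $2\le t\le w$,

$$\theta_i(t)\le\theta_j(t)\qquad(i\in I_t,\ j\in J_t).\tag{D.3}$$

Otherwise, take a path from $j$ to $i$ through slots before $t$, and close it by $i\to t\to j$. A small push around this cycle preserves $\Phi$ and all slots after $t$. It lowers $\sum_vp_v(t)^2/P_v$, contradicting step 2 of the algorithm.

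Define

$$\mu(t)=\begin{cases}\max_{i\in I_t}\theta_i(t),&t\text{ scarce},\\ \max_{j\in J_t}(1-\theta_j(t)),&\text{otherwise},\end{cases}\qquad Q(t)=\begin{cases}P_t(J_t),&t\text{ scarce},\\P_t(I_t),&\text{otherwise}.\end{cases}$$

Suppose $\mu(t)>0$. If $t$ is scarce, then $t\in X_{t+1}$, and by (D.3) the arc $j\to t$ carries at least $\mu(t)P_j$ for each $j\in J_t$. If $t$ is not scarce, then $t\in Y_{t+1}$, and the arc $t\to i$ carries at least $\mu(t)P_i$ for each $i\in I_t$. In every case, including $\mu(t)=0$,

$$G(t+1)\ge G(t)+\mu(t)Q(t).\tag{D.4}$$

Now let $t+R-1\le w$. For $i\in I_t$, Step 3 gives $\delta_i(d_i+1)\le0$. The quantity $\delta_i$ can decrease only in a scarce slot $s$, and then by at most $P_i\mu(s)$, since $i\in I_s$ for $t\le s\le d_i$.

Similarly, $\delta_j(d_j+1)\ge0$ for $j\in J_t$. The quantity $\delta_j$ can increase only in a slot $s$ that is not scarce, and then by at most $P_j\mu(s)$. Combining these facts with (D.2) gives

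$$G(t)\le P_t(I_t)\sum_{\substack{t\le s<t+R\\ s\text{ scarce}}}\mu(s),\qquad G(t)\le P_t(J_t)\sum_{\substack{t\le s<t+R\\ s\text{ not scarce}}}\mu(s).\tag{D.5}$$

The sum that multiplies $Q(t)$ in (D.5) does not include $s=t$. Substituting in (D.4) yields

$$G(t+1)\ge G(t)\left(1+\frac{\mu(t)}{\sum_{t<s<t+R}\mu(s)}\right).\tag{D.6}$$

**Step 5: Telescoping.** Put $t_k=2+kR$. For $0\le k\le K$, let $M_k=\sum_{t_k\le s<t_{k+1}}\mu(s)$. All these slots lie in the window. By (D.5),

$$g\le G(t_k)\le\bar PM_k\le\bar PR.$$

For $k<K$ and $t_k\le t<t_{k+1}$, the denominator in (D.6) is at most $\sum_{t<s<t_{k+1}}\mu(s)+M_{k+1}$. The product over this block telescopes, so

$$G(t_{k+1})\ge G(t_k)\frac{M_k+M_{k+1}}{M_{k+1}}\ge2G(t_k)\sqrt{\frac{M_k}{M_{k+1}}}.$$

Thus $G(t_k)\sqrt{M_k}$ at least doubles in each block, and

$$2^Kg\sqrt{g/\bar P}\le G(t_K)\sqrt{M_K}\le\bar PR^{3/2}.$$

This gives $g\le\varepsilon$ and proves (5). Summing (5) over the slots gives the bound $T\varepsilon$.

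**Step 6: Rounding.** Condition (6) implies $\varepsilon<1/\bar P$. For integer data, $|x|$ is an integer and at most $\bar P$ EVs are parked. If $x\ne0$, its largest entry therefore satisfies $x_v\ge1/\bar P>g$. Hence $x_v^*>0$.

The optimal schedules form a face of a flow polytope with integer capacities, whose vertices are integral [16]. Some optimal schedule thus has $p_v(1)\ge1$, and committing this unit preserves the optimum. Repeating the argument shows that the rounded version is lossless. ∎

## Appendix E: Proof of Proposition 3

Each block problem is feasible, because $p^\circ$ satisfies its constraints. Each of the $L$ schedules gives every EV the same energy as $p^\circ$, so their mean is lossless.

Now take a feasible instance, a cheapest complete schedule $p^*$, and one division into blocks. Regard $p^\circ-p^*$ as a flow, with positive entries directed from slots to EVs and negative entries directed back. Both schedules are complete, so this flow is conserved at every EV. It decomposes into cycles and paths [16], where each path runs from a slot that $p^\circ$ uses more to a slot that it uses less.

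Add to $p^*$ exactly the cycles and paths that visit a straddling EV. Every entry and every slot total remains between its values under $p^*$ and $p^\circ$. The result is a complete schedule that agrees with $p^\circ$ on the straddling EVs.

The selected cycles and paths have total weight at most the total demand of those EVs. A cycle does not change the cost, and a path changes it by at most $\Delta\pi$ per unit weight. The block problems minimize cost among all complete schedules that agree with $p^\circ$ on the straddling EVs. Their combined schedule therefore costs at most

$$f^{\mathrm{OFL}}+\Delta\pi\sum_{v\text{ straddling}}E_v.$$

Each EV straddles in at most $R-1$ of the $L$ divisions. Averaging proves (7).

For the converse, put $n=\lceil w/(R-1)\rceil$ and $t_j=1+j(R-1)$. For $j=1,\dots,n$, EV $j$ is parked from $t_{j-1}$ through $t_j$, with rating and demand 1. The supply is 1 in slots $t_0,\dots,t_n$ and zero elsewhere. The price is $\pi_{\max}$ in slot 1 and $\pi_{\min}$ afterward. The offline optimum avoids slot 1.

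Since $t_n>w$, a policy in slot 1 cannot distinguish this instance from the one with $c(t_n)=0$. The latter is feasible, but only if slot 1 is fully used. The policy must therefore buy one unit in slot 1, and its gap is $\Delta\pi=\Delta\pi\sum_vE_v/n$. ∎

## Appendix F: Proof of Proposition 4

We use the relay of Appendix C. Divide time into blocks of $b$ slots, numbered $-1,0,\dots,k+1$, and let $t_0$ be the first slot of block 0. For $j=-1,\dots,k-1$, EV $j$ is parked in blocks $j$, $j+1$ and $j+2$. The colors alternate with $j$, and EVs $-1$ and $0$ are the initial carriers.

For $1\le j\le k$, handover $j$ occupies the first $\ell_j$ slots of block $j$. It retires EV $j-2$, which is charged at its full rating, and it creates EV $j$ unless $j=k$. EV $k-1$ is settled at its full rating in the first $\ell_{k+1}$ slots of block $k+1$. All other slots after $t_0$ are idle.

EV $j$ meets the opposite color only in block $j+1$, where it is a carrier. The relay is therefore valid if $P_{-1}=P_0=\ell_1=1$, all $\ell_j\le b$, and

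$$P_{j-1}\ell_{j+1}=(P_{j-2}+P_{j-1})\ell_j,\qquad P_j\ge P_{j-2}+P_{j-1}\qquad(1\le j\le k).$$

Here $P_k$ is an auxiliary number. The totals agree in the first $kb$ slots starting at $t_0$, so Lemma 3 applies for $w\le kb$.

For the first assertion, take $\ell_j=j$, $P_j=(j+1)!$ and $k=b-1$.

For the second, take $P_j=P_{j-2}+P_{j-1}$, $\ell_j=P_{j-1}$ and $k=\lfloor\log_2b\rfloor$. All lengths, ratings and supplies are then at most $P_k\le2^k\le b$. ∎
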